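\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\dist}{dist}

\title{Sharp error expansions for committors computed\\ via Mahalanobis diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mahalanobis diffusion map computes committors in collective variables from $n$ data points, using a kernel of bandwidth $\epsilon$. Evans, Cameron and Tiwary proved that, for smooth coefficients and infinitely many data, it converges pointwise to the generator of the dynamics. We determine the error of the solutions that it produces from a finite sample. For Lipschitz coefficients, every renormalization parameter and every dimension $d\ge2$, we prove an expansion in the maximum norm. Its leading term is explicit and has order $\sqrt\epsilon$. Its remainder is $\epsilon+\kappa^2+(n\epsilon^{d/2})^{-1}$ up to logarithms, where $\kappa$ is the noise level in the diffusion matrices. The leading term is removed by enlarging the reactant and product sets by the Mahalanobis distance $0.5826\ldots\sqrt\epsilon$ and rescaling the result in a thin layer. The corrected committor converges uniformly at the rate $n^{-2/(d+2)}$ up to logarithms. We prove that no estimator has a better exponent over Lipschitz free energies. We also find the leading error of the transition rate.
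\end{abstract}

\section{Introduction}
\subsection{Motivation}
Conformational changes of a molecule are brief events separated by long waits. Transition path theory \cite{EV} expresses their mechanism and their rate through the committor, the solution of an elliptic boundary value problem. With more than a few collective variables a mesh is impractical, and one would like to solve this problem directly on simulation data. Evans, Cameron and Tiwary \cite{ECT} do so with the Mahalanobis diffusion map, or {\tt mmap}. Their main theorem identifies the differential operator that {\tt mmap} approximates.

That theorem describes the action of the operator on a smooth function when the dataset is infinite. In practice one inverts the operator, has finitely many points, and knows the diffusion matrix only through Monte Carlo estimates. In addition, the function sought is not smooth. Continued by $0$ and $1$ into the reactant and product sets, the committor has a kink along their boundaries. We will see that this kink causes the leading error.

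\subsection{An overview}
Diffusion maps are due to Coifman and Lafon \cite{CL}, and the Mahalanobis kernel to Singer and Coifman \cite{SC}. The method of \cite{ECT} was extended to enhanced sampling data in \cite{ECT2}. Xu \cite{Xu} proved pointwise convergence for kernels built from general smooth symmetric divergences. Sule, Evans and Cameron \cite{SEC} computed the prefactors in the consistency error of the isotropic target measure diffusion map when $n\epsilon^{2+d/2}\gg\log n$, and estimated the error of Dirichlet problems through the consistency error. The bias in that error is $O(\epsilon)$, but it is computed for functions without a kink.

The closest finite-sample result for boundary value problems with an unknown density is that of Calder, Slep\v cev and Thorpe \cite{CST}. For an isotropic kernel, a $C^2$ density and a fully labeled boundary strip, their uniform error bound is $\sqrt\epsilon+(\log n/(n\epsilon^{1+d/2}))^{1/2}$ in our notation. At best this is $n^{-1/(d+4)}$. They ask \cite[Remark 2.8]{CST} whether rates persist for smaller bandwidths, down to the connectivity scale. Better accuracy at the boundary has been pursued by changing the operator, for instance with ghost points \cite{JH} or boundary penalty terms \cite{MS}.

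More is known for eigenvalue problems. Armstrong and Venkatraman \cite{AV} obtained first-order rates on sparse homogeneous Poisson clouds. On closed manifolds, Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtained nearly minimax rates by measuring the consistency error in a weak norm, an idea that we also use. Chaubet and Divol \cite{CD} found the minimax rate $n^{-(s+1)/(2s+d)}$ for eigenfunctions when the density has smoothness $s\ge2$ and $d\ge3$. Our exponent is the value of theirs at $s=1$.

The boundary shift used below is not our invention. It goes back to Chernoff \cite{Ch} and Siegmund \cite{Si}, and was applied to barrier options by Broadie, Glasserman and Kou \cite{BGK}. Gobet and Menozzi \cite{GM} found the $\sqrt\Delta$ term in the error of a stopped Euler scheme with time step $\Delta$, and showed that the shift reduces the error to $o(\sqrt\Delta)$. Our leading interior term is the analogue of theirs. The new task is to obtain a second-order remainder, uniformly up to the boundary, for a walk on a random point cloud whose local drift may be far from the true one. For this we adapt two tools from finite element theory, Aubin--Nitsche duality and Nitsche's weighted norms \cite{BS}.

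\subsection{The goal and a summary of main results}
Our goal is to replace the pointwise limit of \cite{ECT} by a sharp description of what {\tt mmap} computes. We prove the following.
\begin{itemize}
\item The {\tt mmap} solution of a Dirichlet problem equals the exact solution, plus $\sqrt\epsilon$ times an explicit function, plus a remainder of size $(\epsilon+\kappa^2+(n\epsilon^{d/2})^{-1})\log^6n$ at every data point (Theorem \ref{thm:main}). The coefficients need only be Lipschitz, and the bandwidth may be within a logarithmic factor of the connectivity scale.
\item The bias of the committor of \cite{ECT} has exact order $\sqrt\epsilon$. A correction that leaves the matrix unchanged gives the uniform rate $n^{-2/(d+2)}\log^6n$ (Corollary \ref{cor:committor}). For two collective variables this is $n^{-1/2}\log^6n$.
\item The uncorrected transition rate is too small by an explicit multiple of $\sqrt\epsilon$, and the correction removes this term (Corollary \ref{cor:rate}).
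\item No estimator of the committor converges faster than $n^{-2/(d+2)}$ over Lipschitz densities, even if the diffusion matrix is known (Theorem \ref{thm:lower}).
\end{itemize}
Section \ref{sec:background} contains the background, Section \ref{sec:results} the statements, Section \ref{sec:examples} two examples, and Section \ref{sec:conclusion} the limitations. The proofs are in the appendices.

\section{Background}\label{sec:background}
\subsection{Committors in collective variables}
Collective variables with values in a flat manifold $\cM$ are modeled by the reversible diffusion with generator $\beta^{-1}\rho^{-1}\nabla\cdot(\rho M\nabla)$. Here $\beta^{-1}$ is the temperature, $\rho$ is the invariant density, $-\beta^{-1}\log\rho$ is the free energy, and $M(x)$ is the diffusion matrix. Let $A$ and $B$ be disjoint closed sets and let $\Omega=\cM\setminus(A\cup B)$. The committor $q$ and the transition rate $\nu_{AB}$ are given by \cite{EV}
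\[
\nabla\cdot(\rho M\nabla q)=0\ \text{ in }\Omega,\qquad q|_A=0,\quad q|_B=1,\qquad
\nu_{AB}=\beta^{-1}\int_\Omega\rho\,\nabla q^\top M\nabla q\,dx .
\]

\subsection{Mahalanobis diffusion maps}
The input consists of points $x_1,\dots,x_n$, matrices $M_i$ approximating $M(x_i)$, a bandwidth $\epsilon>0$ and a parameter $\alpha\in\R$. The algorithm forms
\begin{gather*}
K_{ij}=\exp\Big(-\frac1{4\epsilon}(x_i-x_j)^\top(M_i^{-1}+M_j^{-1})(x_i-x_j)\Big),\qquad p_i=\sum_jK_{ij},\\
[P_n]_{ij}=\frac{K_{ij}p_j^{-\alpha}}{\sum_lK_{il}p_l^{-\alpha}},\qquad L_n=\frac{P_n-I}{\epsilon}.
\end{gather*}
Differences of periodic coordinates are represented by their shortest value. The main theorem of \cite{ECT} assumes exact matrices and $M\in C^4$. It says that, for a $C^4$ function $u$, the limit of $L_nu$ as first $n\to\infty$ and then $\epsilon\to0$ is $\cL_\alpha u$. In divergence form,
\begin{equation}\label{eq:La}
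\cL_\alpha u=\frac1{2\omega}\nabla\cdot(\omega M\nabla u),\qquad \omega=\rho^{2-2\alpha}(\det M)^{1/2-\alpha}.
\end{equation}
For $\alpha=1/2$ this is $\beta/2$ times the generator. Our proofs do not use that theorem.

\subsection{The overshoot of a Gaussian random walk}
Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. For $r\in\R$, let $j^*$ be the first $j\ge1$ with $r+Z_1+\dots+Z_j\le0$, and put $\cH(r)=-\E[Z_1+\dots+Z_{j^*}]$. Conditioning on the first step gives
\begin{equation}\label{eq:H}
\cH(r)=\E\big[\cH(r+Z)\mathbf 1_{r+Z>0}\big],\qquad r\in\R.
\end{equation}
Thus $\cH$ is smooth and positive. The difference $\cH(r)-r$ is the mean overshoot below zero. We use the classical fact that, for some $c>0$,
\begin{equation}\label{eq:chi}
\chi(r):=\cH(r)-r-\gamma=O(e^{-cr})\quad\text{as }r\to\infty,\qquad \gamma=-\frac{\zeta(1/2)}{\sqrt{2\pi}}=0.5826\ldots
\end{equation}
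Here $\zeta$ is the Riemann zeta function. The limit $\gamma$ is computed in \cite{Ch,Si}. The exponential rate follows from Stone's renewal theorem \cite{Stone}, since the ladder heights have a density and exponential moments.

\section{Theoretical results}\label{sec:results}
\subsection{The expansion of the {\tt mmap} solution}
We need three assumptions. They concern the coefficients, the boundary value problem and the data.

\begin{assumption}\label{as1}
The manifold is $\cM=\T^{d_1}\times\R^{d-d_1}$, where $\T^{d_1}$ is a product of circles, $0\le d_1\le d$ and $d\ge2$. The probability density $\rho>0$ and the symmetric positive definite matrix function $M$ are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
The set $\Omega=\{\psi>0\}$ is nonempty, bounded and different from $\cM$. The function $\psi$ is locally $C^{1,1}$, and $\nabla\psi\ne0$ wherever $\psi=0$. The source $f$ belongs to $W^{1,\infty}(\cM)$ and the boundary datum $g$ to $W^{2,\infty}(\cM)$.
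\end{assumption}

\begin{assumption}\label{as3}
The pairs $(x_i,M_i)$ are independent and identically distributed, and $x_i$ has density $\rho$. The matrices $M_i$ are symmetric positive definite and satisfy, for some $\kappa\ge0$,
\[
\|M_i-M(x_i)\|\le\kappa,\qquad \|\E[M_i\mid x_i]-M(x_i)\|\le\kappa^2 .
\]
\end{assumption}

Exact matrices correspond to $\kappa=0$. Define
\begin{equation}\label{eq:t}
s=(\nabla\psi^\top M\nabla\psi+\psi^2)^{1/2},\qquad t=\frac\psi s,\qquad N=\frac{\nabla\psi}{s},\qquad \partial_Mu=N^\top M\nabla u .
\end{equation}
Near $\partial\Omega$, the function $t$ is to first order the signed Mahalanobis distance to $\partial\Omega$. On $\partial\Omega$, $\partial_M$ is the derivative along the inward Mahalanobis unit normal. For a shift $\tau\in[0,\gamma]$, let $\Omega_\tau=\{t>\tau\sqrt\epsilon\}$, and let $u_n$ solve
\begin{equation}\label{eq:discrete}
-L_nu_n(x_i)=f(x_i)\ \text{ if }x_i\in\Omega_\tau,\qquad u_n(x_i)=g(x_i)\ \text{ if }x_i\notin\Omega_\tau .
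\end{equation}
This system is uniquely solvable as soon as one data point lies outside $\Omega_\tau$. The method of \cite{ECT} has $\tau=0$. Finally, let $u\in C^1(\overline\Omega)$ and $w\in C(\overline\Omega)$ solve
\[
\begin{cases}-\cL_\alpha u=f&\text{in }\Omega,\\ u=g&\text{on }\partial\Omega,\end{cases}
\qquad\qquad
\begin{cases}\cL_\alpha w=0&\text{in }\Omega,\\ w=\partial_M(u-g)&\text{on }\partial\Omega.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold and let $\alpha\in\R$. There are constants $C$ and $n_0$, independent of $n,\epsilon,\kappa,\tau$, with the following property. If $n\ge n_0$, $\tau\in[0,\gamma]$ and
\[
\eta:=\Big(\epsilon+\kappa^2+\frac1{n\epsilon^{d/2}}\Big)\log^6n\le1,
\]
then with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:main}
\Big|\,u_n-u-\sqrt\epsilon\,\Big[(\gamma-\tau)\,w+\chi\Big(\frac t{\sqrt\epsilon}-\tau\Big)\,\partial_M(u-g)\Big]\Big|\le C\eta
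\end{equation}
at every data point in $\Omega_\tau$. With $P_nu_n$ in place of $u_n$, the bound holds at every data point in $\Omega$. If $\cM=\T^d$, the constants depend on $\rho$ and $M$ only through their $W^{1,\infty}$ norms and positive lower bounds.
\end{theorem}

Appendix \ref{app:main} contains the proof. The first term in the square brackets extends over the whole domain. The second is a boundary layer of width $\sqrt\epsilon$.

The remainder is quadratic in each of the three local errors $\sqrt\epsilon$, $\kappa$ and $(n\epsilon^{d/2})^{-1/2}$. This is why the theorem does not need the usual condition $n\epsilon^{1+d/2}\gg\log n$ for pointwise consistency. For Lipschitz coefficients, $\cL_\alpha u$ is defined only almost everywhere. The role of the pointwise limit of \cite{ECT} is then taken by a weak limit with rate $O(\epsilon)$, proved in Lemma \ref{lem:weak}.

\subsection{The committor and the transition rate}
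For the rest of this section let $\alpha=1/2$, $\Omega=\cM\setminus(A\cup B)$ and $\nu_{AB}>0$. Take $f=0$ and a smooth $g$ equal to $0$ near $A$ and to $1$ near $B$. Then $u=q$, and $w=\partial_Mq$ on $\partial\Omega$. We write $q_n$ for $u_n$.

\begin{corollary}\label{cor:committor}
Under the hypotheses of Theorem \ref{thm:main}, each of the following holds with probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(i)] If $\tau=0$, then for some constant $c>0$,
\[
c\sqrt\epsilon-C\eta\le\max_i|q_n(x_i)-q(x_i)|\le C\sqrt\epsilon+C\eta .
\]
\item[(ii)] If $\tau=\gamma$, then $|q_n-q|\le C\eta$ at all data points with $t\ge C\sqrt\epsilon\log n$. Moreover, the corrected committor
\begin{equation}\label{eq:qhat}
\hat q=g+\frac{t/\sqrt\epsilon}{\cH(t/\sqrt\epsilon-\gamma)}\,(P_nq_n-g)
\end{equation}
satisfies $|\hat q-q|\le C\eta$ at all data points in $\Omega$. For $\epsilon=n^{-2/(d+2)}$ and $\kappa\le\sqrt\epsilon$ this reads
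\[
\max_{x_i\in\Omega}|\hat q(x_i)-q(x_i)|\le Cn^{-2/(d+2)}\log^6n .
\]
\end{enumerate}
\end{corollary}

Even without the correction, part (i) gives the rate $n^{-1/(d+1)}\log^6n$ when $\epsilon=n^{-2/(d+1)}$ and $\kappa=0$. We estimate the transition rate by the discrete energy
\[
\nu_n=\frac1{\beta n\epsilon}\sum_{i,j}\frac{K_{ij}}{\sqrt{p_ip_j}}\,\big(q_n(x_i)-q_n(x_j)\big)^2 .
\]

\begin{corollary}\label{cor:rate}
Let $\cM=\T^d$, and let $\hat n$ be the Euclidean unit normal to $\partial\Omega$. Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-n^{-2}$,
\[
\nu_n=\nu_{AB}-\frac{(\gamma-\tau)\sqrt\epsilon}{\beta}\int_{\partial\Omega}\rho\,(\partial_Mq)^2\,(\hat n^\top M\hat n)^{1/2}\,d\mathcal S+O(\eta).
\]
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{No estimator has a better exponent}
Let $\cM=\T^d$. Fix $M$, $A$, $B$ and a density $\rho_0$ as above, and fix $\lambda\in(0,1/2]$. Let $\mathcal D$ be the set of probability densities with $\|\rho/\rho_0-1\|_{W^{1,\infty}}\le\lambda$. Denote by $q_\rho$ the committor for the density $\rho$.

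\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all large $n$ and all measurable functions $\hat q_1,\dots,\hat q_n$ of the sample $x_1,\dots,x_n$,
\[
\sup_{\rho\in\mathcal D}\ \mathbb P_\rho\Big(\max_{x_i\in\Omega}|\hat q_i-q_\rho(x_i)|\ge c\,n^{-2/(d+2)}\Big)\ge\frac14 .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The constants in Corollary \ref{cor:committor}(ii) are uniform over $\mathcal D$. Hence \eqref{eq:qhat} is minimax optimal up to the logarithmic factor.

\section{Examples}\label{sec:examples}
\subsection{A straight channel}
Let $\cM=\T^{d-1}\times\R$, and let $\rho$ and $M$ depend only on the last coordinate $y$. Take $A=\{y\le a\}$ and $B=\{y\ge b\}$. Then $dq/dy$ is proportional to $1/(\rho M_{dd})$. If $\lambda_a$ and $\lambda_b$ are the values of $\sqrt{M_{dd}}\,dq/dy$ at $a$ and $b$, then $w=\lambda_a(1-q)-\lambda_bq$. Away from the two ends, the unshifted algorithm therefore returns
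\[
q_n=q+\gamma\sqrt\epsilon\,\big[\lambda_a(1-q)-\lambda_bq\big]+O(\eta).
\]
The computed profile is flatter than the true one. The transition state $q=1/2$ is displaced at order $\sqrt\epsilon$ unless $\rho\sqrt{M_{dd}}$ takes the same value at both ends.

\subsection{Elliptical reactant and product sets}
In the alanine dipeptide computation of \cite{ECT}, the sets $A$ and $B$ are ellipses in $\T^2$. Near $A$ one can take $\psi(x)=(x-x_A)^\top C_A(x-x_A)-1$, with $C_A$ positive definite. The shift $\tau=\gamma$ assigns to $A$ the nearby data points at which
\[
\psi(x)\le\gamma\sqrt\epsilon\,\big[4(x-x_A)^\top C_AM(x)C_A(x-x_A)+\psi(x)^2\big]^{1/2},
\]
and similarly for $B$. The matrix $L_n$ is unchanged, so the cost of the linear solve does not increase.

\section{Conclusion}\label{sec:conclusion}
The leading error of {\tt mmap} arises at the boundary. The algorithm behaves as if $A$ and $B$ were thinner by the Mahalanobis distance $\gamma\sqrt\epsilon$. Once this is compensated, it is minimax optimal over Lipschitz free energies up to logarithms. Unbiased errors of size $\sqrt\epsilon$ in the matrices entering the kernel do not affect that rate.

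The results have several limitations. The data are independent and $\Omega$ is bounded. The shift and \eqref{eq:qhat} use the exact $M$ near $\partial\Omega$. The constants are not uniform as the temperature tends to zero. We do not claim that the power of the logarithm is optimal, and we have not run numerical experiments.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We compare $u_n$ with the exact solution on a slightly larger domain, corrected by a boundary layer. A weighted energy estimate shows that the gradient of the difference is small to first order. Duality then shows that the difference itself is small to second order. Until the last step of the proof, $\cM=\T^d$.

\subsection{Notation}
Constants $c,C>0$ may change from line to line, and $n$ is large. Put
\[
h=\sqrt\epsilon,\qquad \ell=\log n,\qquad \delta=h+\kappa+\big(\ell/(nh^d)\big)^{1/2}.
\]
The hypothesis $\eta\le1$ gives
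\begin{equation}\label{eq:scales}
n^{-1/d}\le h\le\ell^{-3},\qquad \delta\le3\ell^{-5/2},\qquad \ell^{3/2}(\delta+h\ell^3)(\delta+h\ell)\le C\eta .
\end{equation}
Balls are denoted by $\cB_r(x)$. Let $\vartheta_h$ be a standard even mollifier supported in $\cB_h(0)$, and write $\tilde v=\vartheta_h*v$.

For a pair $(x,y)$ let $z=(y-x)/h$ and $Dv=(v(y)-v(x))/h$. Define
\begin{gather*}
k(x,y)=(2\pi h^2)^{-d/2}e^{-z^\top(M^{-1}(x)+M^{-1}(y))z/4},\qquad \rho_\infty(x)=\int k(x,y)\rho(y)\,dy,\\
b=\rho\,\rho_\infty^{-\alpha},\qquad \pi_\infty(dx,dy)=k(x,y)b(x)b(y)\,dx\,dy .
\end{gather*}
Define $\rho_n$ and $\pi_n$ in the same way, with the empirical measure $\mu_n$ in place of $\rho\,dx$ and with $M_i$ in place of $M(x_i)$. If $\omega_n$ is the marginal of $\pi_n$, then $\pi_n(dx,dy)=\omega_n(dx)P_n(x,dy)$. The same factorization of $\pi_\infty$ defines $\omega_\infty$, $P_\infty$ and $L_\infty=(P_\infty-I)/h^2$. By symmetry,
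\[
\cE_n(U,V):=\iint DU\,DV\,d\pi_n=-2\int V\,L_nU\,d\omega_n,
\]
and likewise for $\cE_\infty$. The limiting objects are $\cE(U,V)=\int\omega\nabla U^\top M\nabla V$ and $\cA=-\nabla\cdot(\omega M\nabla)=-2\omega\cL_\alpha$.

Call $m\ge0$ \emph{tame} if $m(y)\le Ce^{C|z|}m(x)$ for all $x,y$. Then $\|m\|_\infty\le Ch^{-d}\|m\|_1$. Our kernels are bounded by $Ch^{-d}e^{-c|z|^2}$, so they absorb every factor $e^{C|z|}$. The local average and the weight
\[
F^*(x)=h^{-d}\int e^{-|z|}|F(y)|\,dy,\qquad \sigma(x)=Rh+|x-x_0|\qquad(1\le R\le1/h)
\]
are tame, and so are the powers of $\sigma$. Since $\sigma(y)\le(1+|z|)\sigma(x)$, the map $F\mapsto F^*$ is bounded on $L^p(\sigma^a\,dx)$ for each fixed $a$, uniformly in $R$ and $x_0$.

Let $\xi=t/h-\tau$, so that $\Omega_\tau=\{\xi>0\}$. The functions $s$ and $N$ are Lipschitz, $s\ge c$, and $\nabla t=N-t\nabla s/s$. Hence $|\xi(x+hz)-\xi(x)|\le C|z|$ and
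\begin{equation}\label{eq:xi}
\xi(x+hz)=\xi(x)+z\cdot N(x)+O\big(h(1+|z|+|\xi(x)|)^2\big),\qquad N^\top MN=1-t^2 .
\end{equation}
The comparison domain is
\[
\Omega'=\{\psi+(\gamma-\tau)h\tilde s>0\}\supset\Omega .
\]
Its defining function is bounded in $C^{1,1}$ and is within $Ch$ of $\psi$ in $C^1$. Thus $\Omega'$ is a $C^{1,1}$ domain uniformly in $h$. We have $\xi=-\gamma+O(h)$ on $\partial\Omega'$, and $1+|\xi|$ is comparable to $1+\dist(\cdot,\partial\Omega')/h$.

Let $\mathcal V=H^2(\Omega')\cap H^1_0(\Omega')$. We extend its elements to $\cM$ by higher-order reflection in boundary charts. This extension is bounded on $W^{j,p}$ for $j\le2$, uniformly in $p$ and $h$. Its value at $x$ uses only points within $C\dist(x,\Omega')$ of $x$. Let $u'$ solve $-\cL_\alpha u'=f$ in $\Omega'$ with $u'=g$ on $\partial\Omega'$. Put
\[
u_0=u'-g\in\mathcal V .
\]

\subsection{Infinite data and sampling errors}
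\begin{lemma}\label{lem:weak}
The density of $\omega_\infty$ is $\omega+O(h)$. The density of $z$ under $P_\infty(x,\cdot)$ differs from that of $\mathcal N(0,M(x))$ by $O(he^{-c|z|^2})$. Moreover,
\[
|\cE_\infty(U,V)-\cE(U,V)|\le Ch^2\|U\|_{W^{2,\infty}}\|V\|_{W^{2,1}},\qquad
\Big|\int F\,d\omega_\infty-\int F\omega\Big|\le Ch^2\|F\|_{W^{1,1}} .
\]
\end{lemma}

\begin{proof}
Let $\Delta_zG=G(\cdot+hz)+G(\cdot-hz)-2G$. Summation by parts gives
\begin{equation}\label{eq:sbp}
\Big|\int F\,\Delta_zG\Big|=\Big|\int G\,\Delta_zF\Big|\le h^2|z|^2\|\nabla F\|_1\|\nabla G\|_\infty .
\end{equation}
Write $r\prec K$ if $\|r\|_\infty\le Kh$ and $|\int rF|\le Kh^2\|F\|_{W^{1,1}}$ for all $F$. This holds whenever $\|r\|_\infty\le Kh^2$. Multiplying $r$ by a Lipschitz function $G$ multiplies $K$ by at most $C\|G\|_{W^{1,\infty}}$. By \eqref{eq:sbp}, $\Delta_zG\prec C(1+|z|)^2\|\nabla G\|_\infty$.

Let $Q=M^{-1}$ and $\varphi(x,z)=(2\pi)^{-d/2}e^{-z^\top Q(x)z/2}$. The variable $z$ ranges over a symmetric box of size $1/h$, and the Gaussian tails outside it are negligible. Writing $\rho_\infty$ as an integral in $z$ shows that it is bounded below and Lipschitz, uniformly in $h$. The same is then true of $b$. Expand the integrand to first order in the increments of $\rho$ and $Q$, and average over $\pm z$:
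\[
\rho_\infty=\rho(\det M)^{1/2}+\int\varphi\,\big(\tfrac12\Delta_z\rho-\tfrac18\rho\,z^\top(\Delta_zQ)z\big)\,dz+O(h^2).
\]
Thus $\rho_\infty-\rho(\det M)^{1/2}\prec C$. Linearizing the power $-\alpha$ gives $b-b_0\prec C$, where $b_0=\rho^{1-\alpha}(\det M)^{-\alpha/2}$.

Now parametrize pairs by their midpoint and by $z$. The density $\varpi$ of $\pi_\infty$ has $W^{1,\infty}$ norm at most $Ce^{-c|z|^2}$ as a function of the midpoint, and
\[
\varpi=\varphi\,\big(b^2+b\,\Delta_{z/2}b-\tfrac14b^2z^\top(\Delta_{z/2}Q)z\big)+O(h^2e^{-c|z|^2}).
\]
Hence $\varpi-\varpi_0\prec Ce^{-c|z|^2}$ for $\varpi_0=\varphi b_0^2$. Since $\int\varpi_0\,dz=\omega$, the first two assertions follow. The last one follows from $\int F\,d\omega_\infty=\iint(F+\frac12\Delta_{z/2}F)\varpi$ and \eqref{eq:sbp}.

For the energy, let $\|U\|_{W^{2,\infty}}=\|V\|_{W^{2,1}}=1$. We have $DU=z\cdot\nabla U+r_U$ with $r_U=\int_0^{1/2}z\cdot\Delta_{\theta z}\nabla U\,d\theta$, and similarly for $V$. By the rules above, $\varpi\,DU=\varpi_0\,z\cdot\nabla U+r$ with $r\prec Ce^{-c|z|^2}$. Since $\int\varpi_0zz^\top dz=\omega M$, it remains to bound
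\[
\iint\big(r\,z\cdot\nabla V+\varpi_0\,(z\cdot\nabla U)\,r_V+r\,r_V\big).
\]
The first term is $O(h^2)$ by the definition of $\prec$, the second by \eqref{eq:sbp}, and the third because $\|r_V\|_1\le Ch|z|^2$.
\end{proof}

Call an estimate \emph{likely} if, for every fixed $K$, it holds with probability at least $1-n^{-K}$, with constants depending on $K$. We will use $O(n^2)$ likely estimates, so $K=5$ is enough.

\begin{lemma}\label{lem:conc}
It is likely that $ch^d\le\mu_n(\cB_h(x))\le Ch^d$ for all $x$ and that $c\le\rho_n\le C$ on the data. Let $\Psi$ and a tame $m$ be deterministic, with $|\Psi(x,y)|\le m(x)e^{C|z|}$. Then it is likely that
\begin{gather}
\Big|\int\Psi(x_i,y)\,(P_n-P_\infty)(x_i,dy)\Big|\le C\delta\,m(x_i)\quad\text{for all }i,\label{eq:conc1}\\
\Big|\iint\Psi\,d(\pi_n-\pi_\infty)\Big|\le C\delta h^{d/2}\|m\|_2+C\delta^2\|m\|_1 .\label{eq:conc2}
\end{gather}
\end{lemma}

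\begin{proof}
Since $nh^d\ge\ell^6$, the bounds on balls follow from Chernoff's inequality on a grid of boxes of diameter about $h/2$. They imply $\int m\,d\mu_n\le C\int m\,dx$ for every tame $m$. We use this fact throughout.

Regard $X_i=(x_i,M_i)$ as the sample points. Let $\hat k(X,Y)$ be the kernel built from their matrices, and let $\hat\rho(X)=\E_Y\hat k(X,Y)$. Expand in the matrix errors and use Assumption \ref{as3}. This shows that $\hat\rho(X)-\rho_\infty(x)$ is a bounded linear form in the error at $X$, up to $O(\kappa^2)$. Likewise,
\[
\hat k(X,Y)\hat\rho(X)^{-\alpha}\hat\rho(Y)^{-\alpha}-k(x,y)\rho_\infty(x)^{-\alpha}\rho_\infty(y)^{-\alpha}
\]
is linear in the two errors up to $O(\kappa^2h^{-d}e^{-c|z|^2})$. This difference is $O(\kappa h^{-d}e^{-c|z|^2})$, and its conditional mean given $x,y$ is $O(\kappa^2h^{-d}e^{-c|z|^2})$. So we may replace $k,\rho_\infty$ by $\hat k,\hat\rho$ in the centering terms of \eqref{eq:conc1} and \eqref{eq:conc2}.

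Given $X_i$, the variables $\hat k(X_i,X_j)$, $j\ne i$, are independent. Their size and their second moment are $O(h^{-d})$. The term $j=i$ contributes $O(1/(nh^d))$ to the average. Bernstein's inequality gives $\rho_n(x_i)=\hat\rho(X_i)+O(\delta)$. Replace $\rho_n$ by $\hat\rho$ in the numerator and the denominator of $\int\Psi\,dP_n$, and apply the same argument to each. This proves \eqref{eq:conc1}.

For \eqref{eq:conc2} we keep the term linear in $\rho_n-\hat\rho$. This gives
\begin{gather*}
\iint\Psi\,d\pi_n=n^{-3}\sum_{i,j,l}\Theta(X_i,X_j,X_l)+O(\delta^2\|m\|_1),\\
\Theta(X,Y,Y')=\frac{\Psi(x,y)\hat k(X,Y)}{\hat\rho(X)^\alpha\hat\rho(Y)^\alpha}\Big[1+2\alpha-\alpha\frac{\hat k(X,Y')}{\hat\rho(X)}-\alpha\frac{\hat k(Y,Y')}{\hat\rho(Y)}\Big].
\end{gather*}
The bracket has mean $1$ in $Y'$, so $\E\Theta$ is the required centering term. Triples with a repeated index contribute $O(\|m\|_1/(nh^d))$. This remains true if the three arguments come from three independent samples, each satisfying the bounds on balls.

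Let $\Sigma$ be the sum of $\Theta-\E\Theta$ over triples of distinct indices, and let $\Sigma'$ be the same sum formed from three independent samples. The decoupling inequality \cite{dlP} states that $\mathbb P(|\Sigma|\ge r)\le C\,\mathbb P(C|\Sigma'|\ge r)$, with $C$ absolute. So it suffices to treat three independent samples.

Replace their empirical measures by the law of $X_1$, one at a time. Conditionally on the other two samples, each replacement produces a centered average of $n$ independent variables. Before centering, these are obtained by integrating $\Theta$ in two arguments, and are bounded by $C(m+\|m\|_1)$ evaluated at the third. Bernstein's inequality bounds the average by $C(\ell/n)^{1/2}\|m\|_2+C\ell\|m\|_\infty/n$. This gives \eqref{eq:conc2}.
\end{proof}

We record three consequences. First, $\int z\,P_n(x_i,dy)=O(\delta)$ by \eqref{eq:conc1} and Lemma \ref{lem:weak}. If $|\nabla U|\le m_1$ and $|\nabla^2U|\le m_2$ with $m_1,m_2$ tame, Taylor's formula then gives
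\begin{equation}\label{eq:point}
|L_nU|\le Ch^{-1}(\delta m_1+hm_2),\qquad |L_\infty U|\le C(m_1+m_2).
\end{equation}
Second, for all $x'\in\cM$,
\begin{equation}\label{eq:J}
J_n(x'):=\iint zz^\top\int_0^1\vartheta_h(x+\theta hz-x')\,d\theta\,d\pi_n=\omega M(x')+O(\delta).
\end{equation}
Third, $\vartheta_h*\omega_n=\omega+O(\delta)$. For infinite data, the last two statements hold with error $O(h)$ by Lemma \ref{lem:weak}. To pass to $\pi_n$, apply \eqref{eq:conc2} with $m=Ch^{-d}e^{-|x-x'|/h}$, for $x'$ in a net of mesh $h^2$. This suffices because both functions are $C/h$-Lipschitz.

\subsection{Elliptic estimates}
We use the following standard facts for Lipschitz coefficients and $C^{1,1}$ domains \cite[Chapters 8 and 9]{GT}. Their constants are uniform in $h$, and they also apply to $\Omega$. For fixed $p\in[2,\infty)$, the operator $\cA$ is an isomorphism from $W^{2,p}\cap W_0^{1,p}(\Omega')$ onto $L^p(\Omega')$. If $\cA v=0$ in $\Omega'\cap\cB_{2r}$ and $v=0$ on $\partial\Omega'\cap\cB_{2r}$, then for $r\le C$
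\begin{equation}\label{eq:local}
\begin{aligned}
\|\nabla v\|_{W^{1,p}(\Omega'\cap\cB_r)}&\le C_p\,r^{d/p-d/2-1}\|\nabla v\|_{L^2(\Omega'\cap\cB_{2r})},\\
\sup_{\Omega'\cap\cB_r}(|v|+r|\nabla v|)&\le Cr^{-d/2}\|v\|_{L^2(\Omega'\cap\cB_{2r})}.
\end{aligned}
\end{equation}
The Green function satisfies $|\nabla_x\mathcal G(x,y)|\le C|x-y|^{1-d}$ \cite{GW,DM}. To transfer this bound to the torus, cut off the Green function of a coordinate patch and apply the $W^{2,p}$ estimate to the difference.

\begin{lemma}\label{lem:ell}
\begin{enumerate}
\item[(a)] We have $\|u_0\|_{C^1}\le C$, $|\nabla^2u_0|^*\le C\ell^3$ and
\[
|\nabla u_0(x)-\nabla u_0(y)|\le C\ell^3(h+|x-y|).
\]
Hence $|\tilde u_0-u_0|+h|\nabla\tilde u_0-\nabla u_0|\le Ch^2\ell^3$. The same bounds hold for $u-g$.
\item[(b)] Let $\dist(x_0,\Omega')\le8h$ and $v\in\mathcal V$. With $C$ independent of $R$,
\[
\int_\cM\sigma^{2-d}|\nabla^2v|^2+\ell^{-2}\int_\cM\sigma^{-d}|\nabla v|^2\le C\int_{\Omega'}\sigma^{2-d}|\cA v|^2 .
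\]
\item[(c)] If $v\in\mathcal V$ and $\cA v=|\cB_h|^{-1}\mathbf 1_{\cB_h(x_0)}$ in $\Omega'$, then
\[
\|v\|_{W^{1,1}}\le C,\qquad\|v\|_{W^{2,1}}\le C\ell,\qquad\|v\|_{H^1}+h\|v\|_{H^2}\le C\ell^{1/2}h^{1-d/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $C^1$ bound follows from the $W^{2,2d}$ estimate. In interior charts and in flattened boundary charts, $u_0$ therefore solves $a^{ij}\partial_{ij}u_0=O(1)$ with Lipschitz $a^{ij}$. For constant coefficients and $p\ge2$, the Calder\'on--Zygmund constant is $O(p)$ \cite[Chapter II]{Stein}. The half-space case reduces to this one by a linear change of variables and odd reflection. Take a partition of unity $\{\zeta_l\}$ at scale $r$ and freeze the coefficients on each piece:
\[
\|\nabla^2(\zeta_lu_0)\|_p\le Cp\,\big(r\|\nabla^2(\zeta_lu_0)\|_p+r^{-2+d/p}\big).
\]
For $r=c/p$ the first term is absorbed, and summation gives $\|u_0\|_{W^{2,p}}\le Cp^3$. Choose $p=\ell$, so that $h^{-d/p}\le e$. The claims follow from the inequalities of H\"older and Morrey. The function $u-g$ is the case $\tau=\gamma$.

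(b) We first show that
\begin{equation}\label{eq:wH2}
\sum_{j\le2}\int_{\Omega'}\sigma^{2-d}|\nabla^jv|^2\le C\int_{\Omega'}\sigma^{2-d}|\cA v|^2 .
\end{equation}
For $d=2$ this is the $H^2$ estimate. Let $d\ge3$ and $\Sigma_j=\Omega'\cap\{2^j\le\sigma<2^{j+1}\}$. Write $v=\sum v_j$, where $v_j\in\mathcal V$ and $\cA v_j=F_j:=\mathbf 1_{\Sigma_j}\cA v$. Then $\|v_j\|_{H^2}\le C\|F_j\|_2$.

Suppose that $l\le j-4$ and $\Sigma_l\ne\emptyset$, and put $r=2^{j-2}$. Then $\Sigma_l\subset\cB_r(x_0)$ and $F_j=0$ on $\cB_{2r}(x_0)$. The Sobolev inequality gives $\|\nabla v_j\|_{L^2(\cB_{2r})}\le Cr\|F_j\|_2$. By \eqref{eq:local} with $p=2d$ and H\"older's inequality, $\|v_j\|_{H^2(\Sigma_l)}\le C2^{(l-j)(d-1)/2}\|F_j\|_2$. For $l>j-4$ we use the global bound. In both cases
\[
2^{l(2-d)/2}\|v_j\|_{H^2(\Sigma_l)}\le C2^{-|l-j|/2}\,2^{j(2-d)/2}\|F_j\|_2,
\]
and Young's inequality for sequences gives \eqref{eq:wH2}.

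The extension at $x$ uses only points $x'$ with $\sigma(x')\le C\sigma(x)$. Hence the left side of \eqref{eq:wH2} may be taken over $\cM$. It remains to apply to $F=\nabla v$ the Hardy inequality
\[
\int\sigma^{-d}|F|^2\le C\ell^2\Lambda^2,\qquad \Lambda^2=\int\sigma^{2-d}(|\nabla F|^2+|F|^2).
\]
To prove it, cover $\cM$ by the ball $\cB_{2Rh}(x_0)$, by $O(\ell)$ overlapping dyadic annuli, and by an outer region where $\sigma\ge c$. Let $\Lambda_j^2$ be the integral of $\sigma^{2-d}|\nabla F|^2$ over the $j$th set. By the Poincar\'e inequality, the root mean square oscillation of $F$ on that set is at most $C\Lambda_j$. So the root mean square of $F$ on any of the sets is at most $C\Lambda+C\sum_j\Lambda_j\le C\ell^{1/2}\Lambda$. Summing the squares proves the inequality.

(c) The Green function bound gives $|\nabla v|\le C(h+|x-x_0|)^{1-d}$ in $\Omega'$, which yields the $W^{1,1}$ and $H^1$ bounds. The $H^2$ estimate gives $\|v\|_{H^2}\le Ch^{-d/2}$. It follows that $\cB_{4h}(x_0)$ contributes $O(1)$ to $\|\nabla^2v\|_1$. By \eqref{eq:local}, so does each of the $O(\ell)$ dyadic annuli around it.
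\end{proof}

\subsection{The boundary layer}
For $v\in\mathcal V$ define
\[
Tv=\mathbf 1_{\Omega_\tau}\big(\tilde v+h\chi(\xi)\partial_M\tilde v\big),\qquad v^\flat=Tv-\tilde v,\qquad m_v=\delta|\nabla v|^*+h|\nabla^2v|^* .
\]
Note that $|\nabla^j\tilde v|\le C|\nabla^jv|^*$ for $j\le2$.

\begin{lemma}\label{lem:layer}
There is $c_0>0$ such that, for all $v\in\mathcal V$ and with $\bar m=|\nabla v|^*+|\nabla^2v|^*$,
\begin{align}
|\tilde v-h(\xi+\gamma)\partial_M\tilde v|&\le Ch^2e^{C|\xi|}\,\bar m\quad\text{on }\cM,\label{eq:taylor}\\
|DTv(x,y)|&\le Ce^{C|z|}\big(|\nabla v|^*+h|\nabla^2v|^*\big)(x),\label{eq:DT}\\
|P_\infty v^\flat-h\chi(\xi)\partial_M\tilde v|&\le Ch^2e^{-c_0|\xi|}\,\bar m\quad\text{on }\Omega.\label{eq:layerinf}
\end{align}
It is likely that, simultaneously for all $v\in\mathcal V$,
\begin{equation}\label{eq:layern}
|P_nv^\flat-h\chi(\xi)\partial_M\tilde v|\le Che^{-c_0|\xi|}\,m_v\quad\text{at all data points in }\Omega .
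\end{equation}
On $\Omega_\tau$, the left sides of \eqref{eq:layerinf} and \eqref{eq:layern} equal $h^2|L_\infty v^\flat|$ and $h^2|L_nv^\flat|$.
\end{lemma}

\begin{proof}
Let $y$ be a point of $\partial\Omega'$ nearest to $x$, so that $|x-y|\le Ch(1+|\xi(x)|)$. Let $\Pi$ be the affine Taylor polynomial of $\tilde v$ at $y$. Both $v-\Pi$ and its gradient have mean zero against $\vartheta_h(\cdot-y)$. Also $v=0$ on $\partial\Omega'$. By the Poincar\'e and trace inequalities, the mean of $|\Pi|$ over $\partial\Omega'\cap\cB_{h/2}(y)$ is at most $Ch^2\bar m(y)$.

This surface lies within $Ch^2$ of the hyperplane through $y$ orthogonal to $N(y)$. Hence $\Pi(y)=O(h^2\bar m)$, and $\nabla\Pi$ is within $Ch\bar m$ of a multiple of $N(y)$. Since $N^\top MN=1+O(h^2)$ at $y$, this multiple can be taken to be $\partial_M\tilde v(y)N(y)$. By \eqref{eq:xi},
\[
(x-y)\cdot N(y)=h(\xi(x)+\gamma)+O\big(h^2(1+|\xi(x)|)^2\big).
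\]
Expanding $\tilde v$ and $\partial_M\tilde v$ from $y$ to $x$ gives \eqref{eq:taylor}.

The bound \eqref{eq:DT} is immediate unless exactly one of the two points lies in $\Omega_\tau$. In that case $|\xi|\le C|z|$ at both points, and \eqref{eq:taylor} gives the bound.

Let $\chi_0(r)=\cH(r)\mathbf 1_{r>0}-r-\gamma$. By \eqref{eq:H}, $\chi(r)=\E\chi_0(r+Z)$. By \eqref{eq:chi}, $|\chi_0(r)|\le Ce^{-cr}$ on $\R$. Differentiating the convolution gives the same bound for $\chi'$, and hence for $\chi_0'$ away from $0$. For $x\in\Omega$ and any $y$ we have
\begin{equation}\label{eq:flat}
v^\flat(y)=h\chi_0(\xi(y))\,\partial_M\tilde v(x)+O\big(h^2e^{-c\xi(x)+C|z|}\,\bar m(x)\big).
\end{equation}
If $y\in\Omega_\tau$, this follows from $|\partial_M\tilde v(y)-\partial_M\tilde v(x)|\le Che^{C|z|}\bar m(x)$. If $y\notin\Omega_\tau$, then $|\xi(x)|+|\xi(y)|\le C(1+|z|)$, and we also use \eqref{eq:taylor} at $y$. So \eqref{eq:layerinf} reduces to the claim
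\begin{equation}\label{eq:claim}
P_\infty[\chi_0(\xi)](x)=\chi(\xi(x))+O(he^{-c\xi(x)}),\qquad x\in\Omega.
\end{equation}

If $t(x)>1/2$, both main terms are $O(e^{-c\xi})=O(he^{-c\xi/2})$. Otherwise, by Lemma \ref{lem:weak} we may take $z\sim\mathcal N(0,M(x))$. Then $Z=z\cdot N(x)/\sqrt{1-t(x)^2}$ is standard normal. Write $\xi=\xi(x)$. By \eqref{eq:xi}, $\xi(x+hz)=\xi+Z+r$, where $|r|\le Ch(1+|z|+|\xi|)^2$ and $|r|\le C|z|$.

If $0$ does not lie between $\xi+Z$ and $\xi+Z+r$, dropping $r$ changes $\chi_0$ by at most $C|r|e^{-c\xi+C|z|}$. If it does, then $|\xi|\le C|z|$, the change is at most $C(1+|z|)$, and $|\xi+Z|\le Ch(1+|z|)^2$. Within the shell $j-1\le|z|<j$, the last condition defines a set of volume at most $Chj^{d+1}$. Summing against the Gaussian density over $j\ge c|\xi|$ proves \eqref{eq:claim}.

Finally, \eqref{eq:layern} follows from \eqref{eq:flat}, \eqref{eq:claim}, and \eqref{eq:conc1} applied to the single function $\Psi=\chi_0(\xi(y))$.
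\end{proof}

The next lemma is a quantitative form of Hadamard's formula for the variation of a domain.

\begin{lemma}\label{lem:had}
On $\overline\Omega$,
\[
u'=u+(\gamma-\tau)hw+O(h^2\ell^4),\qquad \partial_M\tilde u_0=\partial_M(u-g)+O\big(h\ell^4(1+|\xi|)\big).
\]
\end{lemma}

\begin{proof}
The difference $F=u'-u$ solves $\cA F=0$ in $\Omega$. On $\partial\Omega$ we have $\xi=-\tau$ and $F=u_0$. By \eqref{eq:taylor} and Lemma \ref{lem:ell}(a),
\begin{equation}\label{eq:bv}
F=(\gamma-\tau)h\,\partial_M\tilde u_0+O(h^2\ell^3)\quad\text{on }\partial\Omega,
\end{equation}
and $\partial_M\tilde u_0$ is $C\ell^3$-Lipschitz. Fix $y\in\partial\Omega$ and put $x=y+hM(y)N(y)\in\Omega$. By \eqref{eq:local}, the $\cA$-harmonic measure of $\partial\Omega\setminus\cB_r(y)$ seen from $x$ is at most $Ch/r$. Integrating in $r$, the mean distance to $y$ under this measure is at most $Ch\ell$. Thus $|F(x)-F(y)|\le Ch^2\ell^4$.

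By Lemma \ref{lem:ell}(a), $F(x)-F(y)=h\partial_MF(y)+O(h^2\ell^3)$. So $\partial_MF=O(h\ell^4)$ on $\partial\Omega$, and the same lemma gives the second assertion. The first follows from \eqref{eq:bv} and the maximum principle.
\end{proof}

\subsection{Consistency and stability on the point cloud}
Let $\mathcal V_n$ be the space of functions on the data that vanish outside $\Omega_\tau$. For $\phi\in\mathcal V_n$, measure the local size of its gradient by
\[
\Gamma\phi(x')=\Big(h^{-d}\iint_{\cB_{8h}(x')\times\cB_{8h}(x')}|D\phi|^2\,d\pi_n\Big)^{1/2}.
\]
This function vanishes when $\dist(x',\Omega')>8h$. Take a smooth partition of unity $\{\zeta_l\}$ subordinate to balls of radius $h$, with bounded overlap and $|\nabla\zeta_l|\le C/h$. Let $\phi_l$ be the mean of $\phi$ over the data in the $l$th ball if that ball lies in $\Omega'$, and let $\phi_l=0$ otherwise. Set $S\phi=\sum\phi_l\zeta_l\in H^1_0(\Omega')$.

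Any two data points in $\cB_{8h}(x')$ are joined by a weight of at least $cn^{-2}h^{-d}$. So the variance of $\phi$ over these points is at most $Ch^2\Gamma\phi(x')^2$. Hence every $\phi_l$ whose ball meets $\cB_{2h}(x')$ is within $Ch\Gamma\phi(x')$ of their mean. This includes the values set to zero, because in that case $\cB_{8h}(x')$ contains a ball of radius $h$ outside $\Omega'$. Therefore
\[
\sup_{\cB_{2h}(x')}|\nabla S\phi|\le C\Gamma\phi(x'),\qquad h^{-d}\int_{\cB_h(x')}|\phi-S\phi|^2d\mu_n\le Ch^2\Gamma\phi(x')^2 .
\]
Integration in $x'$ gives, for tame $m$ and $p=1,2$,
\begin{equation}\label{eq:interp}
\int m|\phi|^p\,d\mu_n\le C\int m\,(|S\phi|+h\Gamma\phi)^p,\qquad
\int m\,|\phi-\vartheta_h*S\phi|\,d\mu_n\le Ch\int m\,\Gamma\phi .
\end{equation}
Put $\Gamma^+\phi=\Gamma\phi+h^{-1}e^{-c_0|\xi|}|S\phi|$. Then, uniformly in $R$,
\begin{equation}\label{eq:plus}
\|\Gamma^+\phi\|_\infty\le C\|\Gamma\phi\|_\infty,\qquad \int\sigma^d(\Gamma^+\phi)^2\le C\iint\sigma(x)^d|D\phi|^2\,d\pi_n .
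\end{equation}
The first bound holds because $S\phi=0$ on $\partial\Omega'$. The part of the second involving $\Gamma\phi$ follows from Fubini's theorem. For the other part, cover $\{|\xi|\le j\}$ with bounded overlap by balls of radius $Cjh$ centered on $\partial\Omega'$. On each ball $S\phi$ vanishes on a fixed fraction of the volume, and $\sigma$ varies by a factor of at most $Cj$. The Poincar\'e inequality gives
\[
\int_{|\xi|\le j}\sigma^d|S\phi|^2\le Cj^{d+2}h^2\int\sigma^d|\nabla S\phi|^2 .
\]
Multiply by $e^{-2c_0j}$ and sum over $j\ge1$.

\begin{lemma}\label{lem:first}
Let $\phi\in\mathcal V_n$ and $v\in\mathcal V$, and let $U,m_1,m_2$ be as in \eqref{eq:point}. On the likely events above,
\begin{align}
|\cE_n(U,\phi)-\cE(U,S\phi)|&\le C\int(\delta m_1+hm_2)\,\Gamma\phi,\label{eq:c1}\\
|\cE_n(Tv,\phi)-\cE(v,S\phi)|&\le C\int m_v\,\Gamma^+\phi,\label{eq:c2}\\
\Big|\int f\phi\,d\omega_n-\int f\omega\,S\phi\Big|&\le C\delta\int\Gamma\phi.\label{eq:c3}
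\end{align}
\end{lemma}

\begin{proof}
Let $F=\vartheta_h*S\phi$. By \eqref{eq:point} and \eqref{eq:interp}, the quantity $\cE_n(U,\phi-F)=-2\int(\phi-F)L_nU\,d\omega_n$ obeys the bound in \eqref{eq:c1}. Next,
\[
DF(x,y)=\int\!\!\int_0^1\vartheta_h(x+\theta hz-x')\,z\cdot\nabla S\phi(x')\,d\theta\,dx'.
\]
On the support of this integrand, $DU=z\cdot\nabla U(x')+O(he^{C|z|}m_2(x'))$. Hence
\[
\cE_n(U,F)=\int\nabla U^\top J_n\nabla S\phi+O\Big(\int hm_2|\nabla S\phi|\Big),
\]
and \eqref{eq:J} gives \eqref{eq:c1}.

For \eqref{eq:c2}, apply \eqref{eq:c1} to $U=\tilde v$. The mean of $|\nabla\tilde v-\nabla v|$ over $\cB_h(x')$ is at most $Ch|\nabla^2v|^*(x')$, so $|\cE(\tilde v-v,S\phi)|\le C\int m_v\Gamma\phi$. By \eqref{eq:layern} and \eqref{eq:interp},
\[
|\cE_n(v^\flat,\phi)|\le Ch^{-1}\int m_ve^{-c_0|\xi|}|\phi|\,d\mu_n\le C\int m_v\Gamma^+\phi .
\]

For \eqref{eq:c3}, replace $\phi$ by $F$ using \eqref{eq:interp}. Then $\int fF\,d\omega_n=\int S\phi\;\vartheta_h*(f\omega_n)$, and $\vartheta_h*(f\omega_n)=f\omega+O(\delta)$. Finally, $\|S\phi\|_1\le C\|\nabla S\phi\|_1$.
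\end{proof}

\begin{lemma}\label{lem:stab}
There is a constant $R$ such that the following holds on the same events. Let $\dist(x_0,\Omega')\le8h$, and let $G$ be a function on pairs of data points. If $\phi\in\mathcal V_n$ satisfies $\cE_n(\phi,\phi')=\iint G\,D\phi'\,d\pi_n$ for all $\phi'\in\mathcal V_n$, then
\[
\iint\sigma(x)^d|D\phi|^2\,d\pi_n\le C\ell^2\iint\sigma(x)^dG^2\,d\pi_n .
\]
\end{lemma}

\begin{proof}
Denote the integrals on the left and on the right by $Y^2$ and $\Phi^2$. Put
\[
X^2=\int\sigma^{d-2}|S\phi|^2\,dx,\qquad X_n^2=\int\sigma^{d-2}\phi^2\,d\mu_n .
\]
All constants below are independent of $R$. Take $\phi'=\sigma^d\phi$ and use
\[
D(\sigma^d\phi)=\sigma(x)^dD\phi+\phi(y)D(\sigma^d),\qquad |D(\sigma^d)|\le Ce^{C|z|}\sigma(x)^{d/2}\sigma(y)^{d/2-1}.
\]
This gives $Y^2\le CYX_n+\Phi Y+C\Phi X_n$. By \eqref{eq:interp}, \eqref{eq:plus} and $h/\sigma\le1/R$, we have $X_n\le C(X+Y/R)$. Thus
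\begin{equation}\label{eq:cacc}
Y\le C(\Phi+X+Y/R).
\end{equation}

Now let $v\in\mathcal V$ solve $\cA v=\sigma^{d-2}S\phi$. Lemma \ref{lem:ell}(b) gives
\[
\big\|\sigma^{-d/2}|\nabla v|^*\big\|_2\le C\ell X,\qquad \big\|\sigma^{-d/2}h|\nabla^2v|^*\big\|_2\le CX/R .
\]
Take $\phi'=Tv$. By \eqref{eq:c2}, \eqref{eq:DT} and \eqref{eq:plus},
\[
X^2=\cE(v,S\phi)\le\Big|\iint G\,DTv\,d\pi_n\Big|+C\int m_v\Gamma^+\phi\le C\ell\Phi X+C(\delta\ell+1/R)XY .
\]
With \eqref{eq:cacc} this yields $Y\le C\ell\Phi+C(\delta\ell+1/R)Y$. By \eqref{eq:scales}, the last term is absorbed when $R$ and $n$ are large.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $U=g+\tilde u_0$ and
\[
e_n=u_n-g-Tu_0=u_n-U-u_0^\flat\in\mathcal V_n .
\]
By Lemma \ref{lem:ell}(a), $\|U\|_{C^1}\le C$, $\|U\|_{W^{2,\infty}}\le C\ell^3$ and $m_{u_0}\le C(\delta+h\ell^3)$.

\medskip\noindent{\bf Step 1: the gradient of the error.}
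For $\phi\in\mathcal V_n$ we have $\cE_n(u_n,\phi)=2\int f\phi\,d\omega_n$ and $\cE(u',S\phi)=2\int f\omega S\phi$. Lemma \ref{lem:first} therefore gives
\begin{equation}\label{eq:res}
|\cE_n(e_n,\phi)|\le C(\delta+h\ell^3)\int\Gamma^+\phi .
\end{equation}
Let $\dist(x_0,\Omega')\le8h$. Let $G=h^{-d}De_n$ on pairs in $\cB_{8h}(x_0)$ and $G=0$ on the other pairs. Since $\cE_n$ is positive definite on $\mathcal V_n$, there is a $\phi$ as in Lemma \ref{lem:stab}. We have
\[
\cE_n(\phi,e_n)=\Gamma e_n(x_0)^2,\qquad \iint\sigma^dG^2\,d\pi_n\le C\,\Gamma e_n(x_0)^2,\qquad\int\sigma^{-d}\le C\ell .
\]
The Cauchy--Schwarz inequality, \eqref{eq:plus} and Lemma \ref{lem:stab} give $\int\Gamma^+\phi\le C\ell^{3/2}\Gamma e_n(x_0)$. By \eqref{eq:res},
\begin{equation}\label{eq:grad}
\|\Gamma e_n\|_\infty\le C\ell^{3/2}(\delta+h\ell^3).
\end{equation}

\medskip\noindent{\bf Step 2: local averages of the error.}
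Let $x_0$ run over a deterministic net of mesh $h$, and let $v$ be as in Lemma \ref{lem:ell}(c). Then $\|m_v\|_1\le C(\delta+h\ell)$. By \eqref{eq:c2}, \eqref{eq:plus}, \eqref{eq:grad} and \eqref{eq:scales}, the mean of $Se_n$ over $\cB_h(x_0)$ equals
\[
\cE(v,Se_n)=\cE_n(Tv,e_n)+O(\eta).
\]
The equation for $u_n$ gives
\[
\cE_n(Tv,e_n)=\iint\Psi\,d\pi_n,\qquad \Psi=2f(x)Tv(x)-D(g+Tu_0)\,DTv .
\]
The function $\Psi$ is deterministic. By \eqref{eq:DT} and $h\ell^3\le1$, Lemma \ref{lem:conc} applies to it with $m=C(|v|^*+|\nabla v|^*+h|\nabla^2v|^*)$. So replacing $\pi_n$ by $\pi_\infty$ costs $C(\delta h\ell^{1/2}+\delta^2)\le C\eta$. We claim that
\begin{equation}\label{eq:bias}
\iint\Psi\,d\pi_\infty=2\int(f+L_\infty U+L_\infty u_0^\flat)\,Tv\,d\omega_\infty=O(h^2\ell^4).
\end{equation}

Let $v^\circ=\mathbf 1_{\Omega'}v$ and $V=\vartheta_h*v^\circ$. By the trace theorem, $\nabla^2v^\circ$ is a measure of mass at most $C\|v\|_{W^{2,1}}\le C\ell$. Since $\vartheta_h$ is even, it follows that
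\[
\|V\|_{W^{2,1}}\le C\ell,\qquad\|V-v^\circ\|_1+\|\tilde v-v\|_1\le Ch^2\ell .
\]
The trace theorem on parallel surfaces bounds the integral of $|\nabla v|+|\nabla\tilde v|$ over $\{\dist(\cdot,\partial\Omega')<r\}$ by $Cr\ell$. Since $v=0$ on $\partial\Omega'$, the integral of $|v|$ over this layer is at most $Cr^2\ell$. Summing over layers gives
\[
\|Tv-v^\circ\|_1+\int e^{-c_0|\xi|}|Tv|\le Ch^2\ell .
\]
By \eqref{eq:layerinf} and \eqref{eq:point}, $|L_\infty u_0^\flat|\le C\ell^3e^{-c_0|\xi|}$ on $\Omega_\tau$ and $|L_\infty U|\le C\ell^3$ on $\cM$. At a cost of $O(h^2\ell^4)$, we may thus drop $L_\infty u_0^\flat$ from \eqref{eq:bias} and replace $Tv$ by $V$. By Lemma \ref{lem:weak}, what remains is
\begin{align*}
2\int fV\,d\omega_\infty-\cE_\infty(U,V)&=\int(2\omega f-\cA U)V+O(h^2\ell^4)\\
&=\int_{\Omega'}v\,\cA(u_0-\tilde u_0)+O(h^2\ell^4).
\end{align*}
Green's formula and the trace theorem bound the last integral by $C\|u_0-\tilde u_0\|_\infty\|v\|_{W^{2,1}}\le Ch^2\ell^4$. This proves \eqref{eq:bias}. Together with \eqref{eq:grad}, we obtain
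\begin{equation}\label{eq:sup}
\|Se_n\|_\infty+h\|\Gamma e_n\|_\infty\le C\eta .
\end{equation}

\medskip\noindent{\bf Step 3: values at the data points.}
By \eqref{eq:interp} and \eqref{eq:sup}, $|P_ne_n|\le C\eta$. By \eqref{eq:point}, $P_nU=U+O(\eta)$. With \eqref{eq:layern}, at every data point in $\Omega$,
\[
P_nu_n=P_ne_n+P_nU+P_nu_0^\flat=u'+h\chi(\xi)\partial_M\tilde u_0+O(\eta).
\]
Lemma \ref{lem:had} and the decay of $\chi$ turn this into \eqref{eq:main} for $P_nu_n$. In $\Omega_\tau$ we have $u_n=P_nu_n+\epsilon f$. This proves the theorem on the torus.

\medskip\noindent{\bf Step 4: noncompact $\cM$.}
Choose a compact box containing the $2$-neighborhood of $\Omega$, and place it in a larger torus. Extend $\rho,M,\psi,f,g$ from the box so that the assumptions hold with the same $\Omega$. Keep the data inside the box. Replace each other point by an independent draw from the extended density outside the box, with its exact matrix. This produces a sample satisfying Assumption \ref{as3} on the torus.

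If $x_i$ is within distance $1$ of $\Omega$ and $|x_i-x_j|\ge1$, then $K_{ij}\le e^{-c/\epsilon}$ for both samples. Also $1\le p_j\le n$ for all $j$. Hence the rows of $P_n$ indexed by points of $\Omega$ change by at most $n^Ce^{-c/\epsilon}$ in total variation, and give at most this mass to the replaced points. This quantity is below $n^{-10}$, because $\epsilon\le\ell^{-6}$.

On the torus, the restriction of $I-P_n$ to $\Omega_\tau$ has a nonnegative inverse. The case $f=1$, $g=0$ of the theorem shows that the maximum norm of this inverse is at most $C/\epsilon\le Cn$. So the two solutions differ by $O(n^{-9})=O(\eta)$ in $\Omega$, and so do their images under $P_n$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:committor} and \ref{cor:rate}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:committor}]
(i) The upper bound is immediate from \eqref{eq:main}. The flux of $\rho M\nabla q$ through $\partial A$ equals $\beta\nu_{AB}>0$, so $w$ is not identically zero. Thus $|w|\ge c$ on some ball compactly contained in $\Omega$. It is likely that this ball contains a data point, and there the boundary layer is $O(e^{-c/h})$. This gives the lower bound.

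(ii) The first assertion follows from \eqref{eq:main} and \eqref{eq:chi}. For the second, put $r=t/h>0$ and evaluate $\cH$ and $\chi$ at $r-\gamma$. Then $\cH=r+\chi\ge c(1+r)$. Substituting the expansion of $P_nq_n$ into \eqref{eq:qhat} gives
\[
\hat q-q=\frac\chi\cH\,\big[t\,\partial_M(q-g)-(q-g)\big]+O(\eta).
\]
On $\partial\Omega$ we have $q-g=0$ and $\nabla(q-g)=\partial_M(q-g)N$. Expand from the nearest boundary point, using \eqref{eq:xi} and Lemma \ref{lem:ell}(a). This shows that the bracket is $O(h^2\ell^3(1+r)^2)$. Since $|\chi|\le Ce^{-cr}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $\omega=\rho$ and $\beta\nu_n=\cE_n(q_n,q_n)$. Since $q_n-g\in\mathcal V_n$,
\[
\beta\nu_n=\cE_n(q_n,g)=\cE_n(e_n,g)+\cE_n(g+Tu_0,g).
\]
By \eqref{eq:c1}, \eqref{eq:grad} and \eqref{eq:sup}, the first term is $\int Se_n\,\cA g+O(\eta)=O(\eta)$. By \eqref{eq:conc2} with constant $m$, the second term is $\cE_\infty(U+u_0^\flat,g)+O(\eta)$.

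The function $L_\infty g$ is bounded, and it is $O(e^{-c/h})$ on a fixed neighborhood of $A\cup B$. The function $u_0^\flat$ is bounded, and it is $O(e^{-c/h})$ outside that neighborhood. So $\cE_\infty(u_0^\flat,g)=O(e^{-c/h})$. The function $\cA g$ is bounded and compactly supported in $\Omega$. Lemmas \ref{lem:weak} and \ref{lem:had} now give
\[
\beta\nu_n=\int U\,\cA g+O(\eta)=\int_\Omega q\,\cA g+(\gamma-\tau)h\int_\Omega w\,\cA g+O(\eta).
\]
The first integral on the right is $\cE(q,g)=\cE(q,q)=\beta\nu_{AB}$. Green's formula gives
\[
\int_\Omega w\,\cA g=\int_\Omega w\,\cA(g-q)=-\int_{\partial\Omega}\rho\,w\,\partial_Mq\,(\hat n^\top M\hat n)^{1/2}\,d\mathcal S .
\]
Its use is justified by approximating the boundary values of $w$ uniformly by smooth functions. Finally, $w=\partial_Mq$ on $\partial\Omega$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
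We use Le Cam's two-point method \cite{Ts}. Let $r=n^{-1/(d+2)}$ and $q_0=q_{\rho_0}$. Since $\nu_{AB}>0$, there is $x_0\in\Omega$ with $a=M\nabla q_0(x_0)\ne0$. Take a smooth function $\varphi$ supported in the unit ball, with $\varphi(z)=a\cdot z$ for $|z|\le1/2$. Let $\rho_1$ be the probability density proportional to
\[
\rho_0(x)\exp\big(\theta r\,\varphi((x-x_0)/r)\big).
\]
The normalizing constant is $1+O(\theta r^{d+1})$, so $\int(\rho_1-\rho_0)^2/\rho_0\le C\theta^2r^{d+2}=C\theta^2/n$. Fix a small $\theta>0$. Then $\rho_1\in\mathcal D$. By Pinsker's inequality, the laws $\mathbb P_0$ and $\mathbb P_1$ of the two samples are within $1/4$ in total variation.

Let $q_1=q_{\rho_1}$ and $\cA_1=-\nabla\cdot(\rho_1M\nabla)$. Then
\[
\cA_1(q_1-q_0)=F:=\theta\rho_1\,(\nabla\varphi)((x-x_0)/r)\cdot M\nabla q_0 .
\]
The function $F$ is bounded and supported in $\cB_r(x_0)$. For large $n$, we have $F\ge c$ on $\cB_{r/2}(x_0)$. Test the equation with $\vartheta_{r/2}(\cdot-x_0)$, whose image under $\cA_1$ is $O(r^{-d-2})$. This gives
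\[
\int_{\cB_r(x_0)}|q_1-q_0|\ge cr^{d+2}.
\]
On the other hand, the $W^{2,d}$ estimate gives $\|q_1-q_0\|_\infty\le C\|F\|_d\le Cr$. Hence, for a small $c_1>0$, the set $\Sigma=\{|q_1-q_0|\ge2c_1r^2\}$ has volume at least $cr^{d+1}$. Since $nr^{d+1}\to\infty$, it contains a data point with $\mathbb P_0$-probability tending to one.

For $j=0,1$, let $E_j$ be the event that $\max_{x_i\in\Omega}|\hat q_i-q_j(x_i)|\ge c_1r^2$. If $\Sigma$ contains a data point, then $E_0$ or $E_1$ occurs. Therefore
\[
\mathbb P_0(E_0)+\mathbb P_1(E_1)\ge\mathbb P_0(E_0\cup E_1)-\tfrac14\ge\tfrac12
\]
for large $n$, and one of the two probabilities is at least $1/4$.
\end{proof}

\end{document}
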